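# The Cost of Forgetting: The Space Efficient Algorithm for Nested Differences on Random Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Helmbold, Sloan and Warmuth gave two algorithms for learning nested differences of depth $p$ over an intersection-closed class of VC dimension $d$. One keeps every example and makes $O(pd\log t)$ expected mistakes in $t$ random trials. The other, the Space Efficient algorithm, keeps at most $pd$ examples, and its behavior on random examples was their main open problem. We show that it can be far worse, and determine by how much. It makes at most $5p\sqrt{dt}$ expected mistakes. Boxes anchored at the origin of $R^d$ attain this bound up to a constant factor whenever $d\ge2$, $t\ge p^2d$, and $p$ exceeds a constant multiple of $\log^4t$. For fixed $p$ and fixed $d\ge2$ the worst case is $\Theta(\log^pt)$. The worst case PAC sample size, as those authors define it, is $\Theta(p^2d/(\epsilon^2\delta))$ for $d\ge2$, small $\delta$, and $p$ between constant multiples of $\log^4(1/\epsilon)$ and $1/\epsilon$. We also prove that the expected error after $t$ independent examples is $O(p^{3/2}d^{3/4}/\sqrt t)$. This is tight up to a factor of $O(p)$ when $d\ge3$, $t\ge p^3d^{3/2}$, and $p$ exceeds a constant multiple of $\log^4t$.

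**Keywords.** nested difference, intersection-closed, space efficient learning, mistake bounds, pac learning, lower bounds.

## 1. Introduction

A nested difference $c_1-(c_2-\cdots-(c_{p-1}-c_p)\cdots)$ describes a concept by a rule, exceptions to the rule, exceptions to the exceptions, and so on. Helmbold, Sloan and Warmuth (1990) showed how to learn such concepts when the $c_i$ come from an intersection-closed class of VC dimension $d$. Their Total Recall algorithm stores the whole sample. On random examples it errs at trial $t$ with probability at most $pd/t$, and it reaches error $\epsilon$ with confidence $1-\delta$ after $O((pd\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ examples.

Their Space Efficient algorithm stores at most $d$ examples per level and changes one level after each mistake. They proved the same worst case mistake bound for both algorithms, but that bound is infinite for classes as simple as boxes in $R^d$. They singled out the probabilistic analysis of the Space Efficient algorithm as their major open problem. The difficulty is that its hypothesis depends on the order of the examples and may contradict examples already seen.

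Later work has dealt with neighboring questions. At depth one the algorithm is the Closure algorithm, whose sample size was studied by Auer and Ortner (2007) and shown to be optimal by Darnstädt (2015); see also Hanneke (2016). Salzberg (1991) evaluated a related algorithm experimentally. Heath, Kasif, Kosaraju, Salzberg and Sullivan (1996) bounded the number of passes over a fixed sample needed to learn nested rectangles with limited storage. Floyd (1989) and Schapire (1990) saved space by other methods. The conversions from on-line to batch learning of Littlestone (1989) and of Bousquet, Hanneke, Moran and Zhivotovskiy (2020) require a finite mistake bound. We know of no earlier probabilistic analysis of the Space Efficient algorithm itself beyond depth one.

In this paper we show that the probabilistic guarantees of Total Recall fail for the Space Efficient algorithm, already for anchored rectangles in the plane, and we find the bounds that replace them. In the following list $A$ is an absolute constant. The upper bounds hold for all values of the parameters.

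1. The expected number of mistakes in $t$ trials is at most $5p\sqrt{dt}$. This is tight up to a constant factor if $d\ge2$, $t\ge p^2d$ and $p\ge A\log^4t$ (Theorems 1 and 6). Thus there are targets in the plane on which Total Recall makes $O(\log^5t)$ expected mistakes and the Space Efficient algorithm makes $\Omega(\sqrt t\log^4t)$.
2. For fixed $p$ and fixed $d\ge2$, the worst case expected number of mistakes is $\Theta(\log^pt)$ (Theorems 1 and 4).
3. The PAC sample size is at most $72p^2d/(\epsilon^2\delta)$. This is tight up to a constant factor if $d\ge2$, $\delta\le1/A$ and $A\log^4(1/\epsilon)\le p\le1/(A\epsilon)$ (Theorems 2 and 5).
4. The expected error after exactly $t$ independent examples is $O(p^{3/2}d^{3/4}/\sqrt t)$. It can be $\Omega(p^{1/2}d^{3/4}/\sqrt t)$ if $d\ge3$, $t\ge p^3d^{3/2}$ and $p\ge A\log^4t$ (Theorems 3 and 7).

Several of our tools are borrowed. Lemma 1 combines the corner argument of Haussler, Littlestone and Warmuth (1994) with the classical first moment bound for increasing subsequences (Hammersley, 1972). The embedding in Lemma 3 goes back to Dilworth (1950), and the process it describes is a two-colored form of patience sorting (Aldous and Diaconis, 1999). The Appendix compares the algorithm with a slightly perturbed process, in the spirit of Chatterjee (2019). Polynomial dependence on $1/\delta$ was exhibited for a different learning algorithm by Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy (2023).

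## 2. The Space Efficient algorithm

Let $C$ be a class of subsets of a domain $X$. The *closure* $\mathrm{CLOS}(S)$ is the intersection of the concepts containing $S$. The class is *intersection closed* if it has at least two members and contains the closure of every finite subset of a member. We assume that $C$ is intersection closed and has VC dimension at most $d$, where $d\ge1$. The nested differences of at most $p$ members of $C$ form the class $\mathrm{DIFF}^{\le p}(C)$. Fix a target $c_1-(c_2-\cdots)$ in this class, and put $c_i=\emptyset$ beyond its depth.

**Description of the algorithm.** The hypothesis $h$ consists of *shells* $h_1\supseteq h_2\supseteq\cdots$, and we put $h_0=X$. Initially $h_1=\mathrm{CLOS}(\emptyset)$ and the later shells are empty. Let $D(x)$ be the number of shells $h_i$, $i\ge1$, that contain $x$. The prediction for $x$ is "+" exactly when $D(x)$ is odd. If it is wrong, we speak of a mistake *at level* $i=D(x)+1$, and $h_i$ is replaced by $\mathrm{CLOS}(h_i\cup\{x\})$. Otherwise nothing changes. Each shell is stored as a spanning set of at most $d$ instances.

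We write $D_n(x)$ for the value of $D(x)$ after $n$ trials. We write $H+S$ for $\mathrm{CLOS}(H\cup S)$ when $S\ne\emptyset$, and put $H+\emptyset=H$. Let $X_i$ consist of the instances of $c_1\cap\cdots\cap c_i$ whose label is "+" if $i$ is odd and "−" if $i$ is even.

We use two facts from Helmbold et al. (1990). First, $h_i\subseteq c_i$ at all times (their Lemma 2). It follows that

$$x\text{ is misclassified}\iff x\in X_i\cap(h_{i-1}-h_i)\text{ for some }i\le p,$$

and this $i$ is unique. Second, call a term of a finite sequence from $X_i$ a *corner* if it is not in $\emptyset+S$, where $S$ consists of the other terms. Then at most $d$ terms are corners (their Corollary 1 and Lemma 5).

## 3. Performance criteria

Suppose that instances are drawn independently from a distribution $P$. Let $\mathrm{err}(h)$ be the mass of the instances misclassified by $h$, and let $\mathrm{err}_n$ be this quantity after $n$ trials. We make the usual measurability assumptions. Following Helmbold et al. (1990), we consider three quantities, each maximized over targets and distributions.

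1. The *cumulative mistake bound* is the expected number of mistakes in $t$ trials, $\sum_{n<t}E[\mathrm{err}_n]$.
2. The *instantaneous mistake bound* is the probability of a mistake at trial $t+1$, which is $E[\mathrm{err}_t]$.
3. The *PAC sample size* is the least $n$ for which $\Pr[\mathrm{err}_n>\epsilon]\le\delta$.

The first two have *permutation* versions, in which a fixed multiset of examples is presented in random order. These are at least as large as the independent versions (their Lemma 1), so our lower bounds apply to both.

The error of the Space Efficient algorithm can increase with $n$. We therefore also bound the time after which $\Pr[\mathrm{err}_n>\epsilon]$ *stays* at most $\delta$.

Logarithms are to base two unless indicated, and $a_+=\max(a,0)$. Implied constants are absolute, except where $p$ and $d$ are said to be fixed.

## 4. Upper bounds on the performance of the algorithm

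The instances that enlarge a given shell form a special kind of subsequence of the sample.

DEFINITION. A sequence $y_1,\ldots,y_k$ from $X_i$ is *free over* $H$ if $y_j\notin H+\{y_1,\ldots,y_{j-1}\}$ for every $j$. Given a sequence of instances, $L^i_n(H)$ is the greatest length of a subsequence of its first $n$ terms that lies in $X_i$ and is free over $H$.

LEMMA 1. For an exchangeable sequence of instances,
$$\Pr[L_n^i(\emptyset)\ge k]\le(e^2nd/k^2)^k .$$
In particular, this probability is at most $2^{-k}$ for $k\ge4\sqrt{nd}$, and $E[L_n^i(\emptyset)^2]\le25nd$.

*Proof.* Fix $k$ positions and condition on the multiset of instances in them, which we may assume lies in $X_i$. Reveal their order from last to first. Freeness requires the $j$-th term to be a corner of the first $j$, and this has conditional probability at most $d/j$. A union bound gives $\binom nkd^k/k!\le(e^2nd/k^2)^k$. For $n\ge1$ the second moment is therefore at most $16nd+\sum_kk^22^{-k}\le25nd$. □

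THEOREM 1. Let $m$ be the number of mistakes in $t$ trials, with independent or randomly permuted examples. Then $E[m^2]\le25p^2dt$, and
$$E[m]\le\min\{5p\sqrt{dt},\ p^2(dH_t)^p\},$$
where $H_t$ is the $t$-th harmonic number.

*Proof.* Let $m_i$ count the mistakes at level $i$. These mistakes form a free sequence, so $m_i\le L_t^i(\emptyset)$. Lemma 1 gives $E[m^2]\le p\sum_iE[m_i^2]\le25p^2dt$, and hence the first bound on $E[m]$.

For the second, put $m_0=0$ and divide the trials into at most $1+m_{i-1}$ phases during which $h_{i-1}$ is constant. Given the past at the start of a phase, the remaining instances are exchangeable. The $n$-th instance of the phase is a mistake at level $i$ only if it is a corner of those among the first $n$ that lie in $X_i\cap h_{i-1}$. This has probability at most $d/n$. Thus $E[m_i]\le dH_t(1+E[m_{i-1}])$, and by induction $E[m_i]\le i(dH_t)^i$. □

To control individual hypotheses we introduce a potential. Fix $P$ and $\epsilon\in(0,1]$, and put $\lambda=\epsilon/p$. Define
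$$\Phi_i(H)=E\Big[\sup_{n\ge0}\big(L_n^i(H)-\lambda n\big)\Big],\qquad \Phi(h)=\sum_{i=1}^p\Phi_i(h_i),$$
where the expectation is over a fresh independent sequence from $P$.

LEMMA 2. We have $0\le\Phi\le18p^2d/\epsilon$, and $\Phi$ does not increase when shells grow. If $h'$ results from $h$ by one random trial, then
$$\Phi(h)-E[\Phi(h')]\ge(\mathrm{err}(h)-\epsilon)_+ .$$

*Proof.* Nonnegativity and monotonicity follow from the definition. If $L_n^i(H)-\lambda n>0$, then $k=L_n^i(H)$ satisfies $L^i_{\lfloor k/\lambda\rfloor}(\emptyset)\ge k$. For any given $k\ge16d/\lambda$ this has probability at most $2^{-k}$, by Lemma 1. Hence $\Phi_i\le16d/\lambda+\sum_kk2^{-k}\le18d/\lambda$.

Now use the instance $y$ of the trial as the first term of the fresh sequence. If $y$ is a mistake at level $i$, then $y$ followed by a sequence free over $h'_i$ is free over $h_i$. Otherwise $h_i'=h_i$. Therefore
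$$\Phi_i(h_i)\ge\Pr[\text{mistake at level }i]-\lambda+E[\Phi_i(h_i')].$$
Summing over $i$ gives the lower bound $\mathrm{err}(h)-\epsilon$, and monotonicity gives the lower bound $0$. □

THEOREM 2. For every target and distribution,
$$\sum_{n\ge0}\Pr[\mathrm{err}_n>\epsilon]\le72p^2d/\epsilon^2 .$$
Consequently the PAC sample size is at most $72p^2d/(\epsilon^2\delta)$.

*Proof.* Apply Lemma 2 with $\epsilon/2$ and sum over the trials. This gives $\sum_nE(\mathrm{err}_n-\epsilon/2)_+\le36p^2d/\epsilon$, and Markov's inequality proves the first claim. Every $n$ before the first one with $\Pr[\mathrm{err}_n>\epsilon]\le\delta$ contributes more than $\delta$ to the sum. □

The next theorem limits how strongly the bad hypotheses can concentrate at a prescribed time. Its proof is in the Appendix.

THEOREM 3. For every target, distribution, $t\ge1$ and $\epsilon\in(0,1]$,
$$E[\mathrm{err}_t]\le\frac{29\,p^{3/2}d^{3/4}}{\sqrt t},\qquad \Pr[\mathrm{err}_t>\epsilon]\le\frac{800\,p^3d^{3/2}}{\epsilon^2t}.$$

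## 5. Lower bounds on the performance of the algorithm

Let $\mathrm{BOX}_d$ be the class of boxes $[0,a_1]\times\cdots\times[0,a_d]$ in the nonnegative orthant. It is intersection closed and has VC dimension $d$. All our lower bounds except Theorem 7 use this class.

### 5.1. Partial orders as boxes

Let $Q$ be a finite partial order whose elements are labeled, at least one of them "+". A sequence $y_1>y_2>\cdots>y_k$ is *alternating* if its labels are $+,-,+,\ldots$. It *reaches* $x$ if $y_k\ge x$. The empty sequence reaches every element.

LEMMA 3. Suppose that $Q$ is a union of $d$ chains and has no alternating sequence longer than $p$. Then $Q$ can be placed in $R^d$ so that its labels agree with a concept of $\mathrm{DIFF}^{\le p}(\mathrm{BOX}_d)$. When examples are drawn from $Q$, the value $D_n(x)$ is the greatest length of an alternating subsequence of the first $n$ draws that reaches $x$.

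*Proof.* Let the $j$-th coordinate of $x$ be the number of elements $y\le x$ in the $j$-th chain. This map is injective and avoids the origin. The smallest box containing $S\subseteq Q$ meets $Q$ exactly in the down-set generated by $S$.

The elements reached by an alternating sequence of length $i$ form a down-set. For each $i\ge1$ for which it is nonempty, let $c_i$ be its closure. A longest alternating sequence reaching $x$ has odd length exactly when $x$ is labeled "+", since otherwise $x$ could be appended. So the $c_i$ define the required target.

The formula for $D_n$ follows by induction. Suppose that $y$ is drawn. If $y$ is classified correctly, parity shows that an alternating subsequence ending at this draw has length at most $D(y)$, and neither side of the formula changes. Otherwise both sides become $\max(D(x),D(y)+1)$ for $x\le y$, and stay the same for other $x$. □

DEFINITION. A *layered order* consists of layers $Q_1,Q_2,\ldots$, each ordered as a disjoint union of chains, and order-preserving *parent* maps from $Q_j$ to $Q_{j-1}$. For $x\in Q_j$ and $y\in Q_{j-1}$, we put $x<y$ if the parent of $x$ is at most $y$. For $y$ in any layer before $Q_{j-1}$, we always put $x<y$. Odd layers are labeled "+" and even layers "−".

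This relation is transitive because the parent maps preserve order. If every layer has at most $r$ chains, then the odd layers together are a union of $r$ chains, and so are the even layers. An alternating sequence has at most one term in each layer. Hence Lemma 3 applies if $2r\le d$ and there are at most $p$ layers.

Call $x\in Q_j$ *finished* if the draws so far contain a subsequence $y_1>\cdots>y_j\ge x$ with $y_l\in Q_l$. Equivalently, $D(x)=j$. Call $x$ *ready* if it is unfinished and either $j=1$ or its parent is finished. Two properties follow directly.

- Drawing a ready element finishes it and everything below it in its layer. No other draw finishes anything.
- A ready element of $Q_j$ has $D(x)=j-1$, so it is misclassified.

### 5.2. Fixed depth

THEOREM 4. Let $d\ge2$, let $k\ge1$ be an integer, and let $t\ge4^{pk+1}$. The cumulative mistake bound on $\mathrm{DIFF}^{\le p}(\mathrm{BOX}_d)$ is at least $\frac12(k/2)^p$. For fixed $p$ and $d$ it is therefore $\Theta(\log^pt)$.

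*Proof.* For $j\le p$, let $Q_j$ be the words of length $j$ over $\{1,\ldots,k\}$ in lexicographic order. The parent map deletes the last letter. Give $a_1\cdots a_j$ mass $2^{-(p-j)k-a_j}/Z$. The normalizing constant $Z$ is at most $2^{pk}$.

Fix a word $a=a_1\cdots a_p$, and divide the draws into $p$ consecutive races. Race $j$ ends at the first draw of either $a_1\cdots a_j$ or a *rival*, meaning a word $a_1\cdots a_{l-1}b$ with $l\le j$ and $b>a_l$. The race is *won* in the first case. The ratios of the rivals' masses to the mass of $a_1\cdots a_j$ are distinct negative powers of two, so each race is won with probability at least $1/2$.

The lengths of the races are independent of their outcomes, and their expected sum is at most $2Z2^{pk}\le t/2$. Thus all races are won within $t$ trials with probability at least $2^{-p-1}$.

Suppose this happens. We claim that, up to the end of the last race, no word above $a_1\cdots a_j$ in $Q_j$ is finished, and that $a_1\cdots a_j$ is finished exactly at the end of race $j$. Indeed, by induction on $j$, a ready word of $Q_j$ that is at least $a_1\cdots a_j$ must be that word or a rival, and it cannot be ready before race $j$ starts. So the last race ends with a mistake on $a$. Summing over the $k^p$ words proves the lower bound. Theorem 1 supplies the upper bound. □

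### 5.3. An order that keeps the error high

We next build an order with $O(q)$ layers, of at most $r$ chains each, on which the error tends to stay above $\alpha$ for about $qr/\alpha^2$ trials. Its first part, the *pacer*, finishes elements at nearly regular intervals.

Fix an integer $k\ge1$ and a horizon $W$. Put
$$g=A_0k^3,\qquad\gamma=\frac1{4k},\qquad B_j=\Big(\frac12+2\gamma\Big)^jW,$$
where $A_0$ is a large absolute integer. Note that $W2^{-j}\le B_j\le eW2^{-j}$ for $j\le k$.

Stage $0$ of the pacer is the single layer $\{0\}$. For $1\le j\le k$, stage $j$ consists of $g$ layers, each a copy of the chain $0<1<\cdots<2^j-1$. The parent of $v$ is $\lfloor v/2\rfloor$ if $v$ is in the first layer of its stage, and is the preceding copy of $v$ otherwise. Let $V_j$ be the largest finished element in the last layer of stage $j$, or $-1$ if there is none.

LEMMA 4. Suppose that in each stage $j\ge1$ the odd elements have mass $2g/B_{j-1}$ and the even elements have mass at least $2g/(\gamma B_{j-1})$. With probability at least $3/4$ the following holds for all $j\le k$: if $V_j$ increases at trial $\theta$ and $\theta+B_j\le W$, then it increases again during $(\theta,\theta+B_j]$.

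*Proof.* For $j=0$ the statement is vacuous. Consider stage $j\ge1$ and write $B=B_{j-1}$. Let $V_{j-1}$ increase at trials $\theta_1<\theta_2<\cdots$ to values $a_1<a_2<\cdots$, and end the list of times with $\infty$. Starting from $\theta_i$, let $F_i$ be the number of trials until the $g$ copies of $2a_i$ have been drawn in order. Define $G_i$ in the same way for $2a_i+1$.

Given the past at $\theta_i$, each of these is a sum of $g$ independent geometric variables. By Chernoff's bound,
$$F_i\le\gamma B\quad\text{and}\quad|G_i-B/2|\le\gamma B$$
except with probability $3e^{-\Omega(\gamma^2g)}$. There are fewer than $2^k$ pairs $(j,i)$, and $\gamma^2g=A_0k/16$. So for large $A_0$ all these inequalities hold with probability at least $3/4$. Assume that they do, and that the statement holds for $j-1$.

Call each finite $\theta_i$ a *mark*. Also call $\theta_i+G_i$ a mark if it precedes $\theta_{i+1}$. Then $V_j$ increases at each mark or within $\gamma B$ trials after it. For the first kind of mark, $V_j<2a_i$ at time $\theta_i$ and $V_j\ge2a_i$ at time $\theta_i+F_i$. For the second kind, no value greater than $2a_i+1$ in the stage is yet ready, so $V_j$ becomes $2a_i+1$ exactly at the mark.

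Next, a mark $\nu$ with $\nu+(\frac12+\gamma)B\le W$ is followed by another within $(\frac12+\gamma)B$ trials. For $\nu=\theta_i$ this follows from the upper bound on $G_i$. For $\nu=\theta_i+G_i$, the lower bound on $G_i$ and the induction hypothesis give $\theta_{i+1}\le\theta_i+B\le\nu+(\frac12+\gamma)B$.

Finally, let $V_j$ increase at $\theta\le W-B_j$. Applying the preceding paragraph to the last mark at or before $\theta$, we find a mark in $(\theta,\theta+(\frac12+\gamma)B]$. Hence $V_j$ increases in $(\theta,\theta+B_j]$. □

LEMMA 5. There is an absolute constant $A_1$ with the following property. Let $k,r\ge1$ be integers, let $q\ge A_1k^4$ be a multiple of four, and put
$$\alpha=\frac1{4q2^k},\qquad W=\frac{q^3r4^k}{32}=\frac{qr}{512\alpha^2}.\tag{1}$$
There is a layered order $\mathcal E$, with at most $2q$ layers of at most $r$ chains each, and a distribution on $\mathcal E$ such that for every $0\le n\le W$, with probability at least $1/2$, the ready elements after $n$ draws have mass at least $\alpha$.

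*Proof.* Take $A_1=\max(A_0+1,768)$. Begin with the pacer, which has $1+kg\le q$ layers. Follow it by a *pipeline* of $q$ layers. Each pipeline layer has $r$ copies of the chain $0<\cdots<q2^k-1$, one for each of $r$ *tracks*. In the first pipeline layer, the parent of position $v$ is $\lfloor v/q\rfloor$, which we call its *block*. In later layers the parent has the same track and position. The $q$ elements with a given track and position form a *column*.

Give each pipeline element mass $\mu=1/(2q^2r2^k)$, for a total of $1/2$. Give the pacer the smallest masses allowed in Lemma 4. Their total is at most
$$\sum_{j=1}^kg2^j\,\frac{8kg}{B_{j-1}}\le\frac{6kg^24^k}{W}\le\frac{192}q\le\frac14 .$$
Add $\alpha$ to every copy of $0$ in the pacer, which costs at most $1/8$. Put the remaining mass on stage $0$.

Fix $n\le W$ and let $u=q/(8e\mu)$, so that $B_k\le u$. Call a track *bad* if, for some block, the last $\min(n,\lfloor u\rfloor)$ draws contain a decreasing subsequence in that track and block with one term from each pipeline layer. There are at most $4^q$ nonincreasing sequences of $q$ positions in a block. So a track is bad with probability at most
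$$2^k(eu/q)^q4^q\mu^q=2^{k-q}\le1/8.$$
By Markov's inequality and Lemma 4, with probability at least $1/2$ the conclusion of Lemma 4 holds and at most half the tracks are bad. Assume this.

If $V_k=-1$ at time $n$, then the first unfinished copy of $0$ in the pacer is ready, and its mass is at least $\alpha$.

Otherwise $V_k$ attained its current value fewer than $u$ trials ago. No later block has a finished or ready element. Finishing the last element of a column in block $V_k$ would therefore make its track bad. On every track that is not bad, each of the $q$ columns of this block has a first unfinished element, and that element is ready. The ready mass is at least $(r/2)q\mu=\alpha$. □

### 5.4. Restarting the order

Lemma 5 falls short of Theorem 2 by a factor of about $p$. We gain this factor by making the algorithm learn $\mathcal E$ repeatedly. The discovery of a rare outer exception shifts the levels at which $\mathcal E$ must be represented, and the work done on it is lost.

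LEMMA 6. Let a layered order consist of singleton layers, the last being $\{b\}$, followed by the layers of $\mathcal E$, with labels determined by their new positions. Let $b$ have mass at least $1/4$, and let $\mathcal E$ carry one quarter of its distribution from Lemma 5. Condition on the times and values of all draws outside $\mathcal E$. If $n\le W$, or if $D(b)$ increased during the last $W$ of the first $n$ trials, then $\mathrm{err}_n\ge\alpha/4$ with conditional probability at least $1/2$.

*Proof.* The conditioning determines $D(b)$ at all times. We may assume that $b$ is classified correctly at time $n$, since otherwise the error is at least $1/4$. Put $i=D_n(b)$, and let $\sigma\ge0$ be the first time at which $D(b)=i$. Then $n-\sigma\le W$. Regard the draws from $\mathcal E$ after $\sigma$ as a new run on $\mathcal E$ alone. They are independent and have the distribution of Lemma 5.

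Let $x$ lie in the $j$-th layer of $\mathcal E$. An alternating subsequence reaching $x$ has at most $i$ terms outside $\mathcal E$ and at most $j$ inside. If it has $i$ terms outside, then the terms inside come after $\sigma$. Conversely, since $b$ is classified correctly, a subsequence finishing $x$ in the new run can be appended to one of length $i$ that reaches $b$ by time $\sigma$.

So $D_n(x)\le i+j$, with equality exactly when $x$ is finished in the new run. If $x$ is ready in the new run, then $D_n(x)=i+j-1$ and $x$ is misclassified. Now apply Lemma 5. □

DEFINITION. Let $q\ge8$ be a multiple of four, and let $0<\rho\le1/(4(q+1))$. The *restart chain* is the alternating sequence
$$y_1>\cdots>y_q>f>z>b.$$
Each $y_j$ and $z$ has mass $\rho$, the element $f$ has mass $1/4$, and $b$ has mass $1/2-(q+1)\rho$. The remaining mass $1/4$ lies on elements below $b$.

LEMMA 7. There is an absolute constant $\kappa\in(0,1/8]$ such that for $1\le w<n\le\kappa q/\rho$,
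$$\Pr\Big[D_n(b)-D_{n-w}(b)\ge\frac{\kappa\rho w}2\Big]\ge\frac{\kappa^2\rho w}{4(1+\rho w)}.$$

*Proof.* We first show that, for small enough $\kappa$,
$$\Pr[D_s(z)=D_s(f)]\ge4\kappa\qquad\text{for }0\le s\le\kappa q/\rho.\tag{2}$$
The equality holds initially. It also holds whenever $D(f)$ has just increased, because $D(z)\le D(f)+1$ at all times. Only a draw of $z$ can destroy it. Put $u=\lceil1/\rho\rceil$. If $s\le3u$, then $z$ has not been drawn with probability $\Omega(1)$, which gives (2).

Otherwise let $\ell$ and $\ell'$ be the values of $D(y_q)$ and $D(y_{q-4})$ at time $s-3u$. Counting subsequences gives
$$\Pr[\ell\ge j]\le\binom sj\binom qj\rho^j\le(e^2\kappa q^2/j^2)^j.$$
For $j=\lceil q/32\rceil$ and small $\kappa$ this is at most $1/32$. Since $\ell\le q$, we get $E[\ell]\le q/16$.

Divide $y_1,\ldots,y_q$ into consecutive groups of four, and ignore all draws from one group chosen uniformly at random. The greatest length of an alternating subsequence among the remaining $y$'s has the same distribution as $\ell'$. A subsequence with $j$ terms in the ignored group loses at most $2j$ terms: delete these $j$ consecutive terms, and if $j$ is odd delete the following term too, if there is one. Hence $E[\ell-\ell']\le8E[\ell]/q\le1/2$. As $\ell\ge\ell'$, we have $\ell=\ell'$ with probability at least $1/2$.

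Independently, with probability bounded below by an absolute constant, the next $3u$ draws include $y_{q-2},y_{q-1},y_q$ in this order and do not include $z$. Either all three of these or the last two extend a longest subsequence reaching $y_{q-4}$. If $\ell=\ell'$, then $D(f)$ rises from at most $\ell+1$ to at least $\ell+2$ during these trials. So the equality holds at time $s$, and (2) follows.

If $D(z)=D(f)$ and $f$ is drawn, then afterwards $f$ is classified correctly and $z$ is misclassified. Thus $z$ is misclassified with probability at least $\kappa$ at each time from $1$ to $n$. Let $R$ count the mistakes on $z$ in the last $w$ trials. Then $E[R]\ge\kappa\rho w$. Since $R$ is at most the number of draws of $z$ in those trials, $E[R^2]\le\rho w+(\rho w)^2$.

When $z$ is misclassified, parity prevents an alternating subsequence of length $D(z)+1$ from ending in $b$, so $D(b)=D(z)$. Each mistake on $z$ therefore increases $D(b)$. The Paley–Zygmund inequality, $\Pr[R\ge E[R]/2]\ge E[R]^2/(4E[R^2])$, completes the proof. □

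Place $\mathcal E$ after the restart chain, with $\rho\le1/W$. Lemma 6 and Lemma 7, with $w=W$, give
$$\Pr[\mathrm{err}_n\ge\alpha/4]\ge\kappa^2\rho W/16\qquad\text{for every }0\le n\le\kappa q/\rho.\tag{3}$$
This order has at most $3q+3$ layers and is a union of $2r$ chains.

### 5.5. The main lower bounds

From now on $A$ is a sufficiently large absolute constant, and $q$ is the largest multiple of four with $3q+3\le p$. The hypotheses below imply $p\ge A$, so $q\ge p/4$.

THEOREM 5. Let $d\ge2$, $\delta\le1/A$ and $A\log^4(1/\epsilon)\le p\le1/(A\epsilon)$. The PAC sample size of the Space Efficient algorithm on $\mathrm{DIFF}^{\le p}(\mathrm{BOX}_d)$ is $\Theta(p^2d/(\epsilon^2\delta))$.

*Proof.* Take $r=\lfloor d/2\rfloor$, and let $k$ be the largest integer for which $\alpha/4>\epsilon$ in (1). The hypotheses give $k\ge1$ and $q\ge A_1k^4$. Also $\alpha\le8\epsilon$, so $W=\Omega(pd/\epsilon^2)$.

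Take $\rho=32\delta/(\kappa^2W)\le1/W$. By (3), $\Pr[\mathrm{err}_n>\epsilon]\ge2\delta$ for every
$$n\le\frac{\kappa^3qW}{32\delta}=\Omega\Big(\frac{p^2d}{\epsilon^2\delta}\Big).$$
Theorem 2 gives the matching upper bound. □

THEOREM 6. Let $d\ge2$, $t\ge p^2d$ and $p\ge A\log^4t$. There are a target in $\mathrm{DIFF}^{\le p}(\mathrm{BOX}_d)$ and a distribution for which
$$E[\mathrm{err}_n]=\Omega\big(p\sqrt{d/t}\big)\qquad\text{for all }t/2\le n\le t.$$
Hence the cumulative mistake bound is $\Theta(p\sqrt{dt})$, in both its independent and its permutation version.

*Proof.* The last sentence follows by summation and Theorem 1. For the first claim, take $r=\lfloor d/2\rfloor$ and $\rho=\kappa q/t$. Since $t\ge q^2$, we have $(q+1)\rho\le1/4$.

*Case 1: $t\ge q^4r$.* Let $k$ be the largest integer for which $W\le t/q$ in (1). Then $1\le k\le\log t$ and $\kappa/4\le\rho W\le1$. Moreover $\alpha\ge q\sqrt{r/(512t)}$. The claim follows from (3).

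*Case 2: $t<q^4r$.* Here restarts are frequent enough that no pacer is needed. Put
$$m=\big\lfloor\sqrt{t/(q^2r)}\big\rfloor,\qquad u=\lfloor2^{-11}q^2rm\rfloor,\qquad J=\lfloor q/(2m)\rfloor,\qquad \ell=q-J.$$
Then $1\le m\le q$, $\ell\ge q/2$, $u<t/2$ and $\rho u=\Omega(q/m)$.

Below the restart chain place $r$ mutually incomparable tracks. Each track is a layered order with $q$ copies of the chain $1<\cdots<m$ and identity parent maps. Its labels continue the alternation of the restart chain. Spread mass $1/4$ uniformly over the elements of the tracks. The whole order is a union of $2r$ chains and has no alternating sequence longer than $2q+3$, so Lemma 3 applies.

Fix $n\in[t/2,t]$ and put $\Delta=D_n(b)-D_{n-u}(b)$. By Lemma 7, $\Delta=\Omega(q/m)$ with probability $\Omega(1)$. Condition on times and values of the draws from the restart chain for which this holds. We may assume that $b$ is classified correctly at time $n$, since otherwise the error is at least $1/4$.

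Call a track *bad* if the last $u$ draws contain a decreasing subsequence of $\ell$ of its elements from distinct layers. There are at most $2^q$ choices of layers. Each choice splits into at most $J+1$ runs of consecutive layers, and positions are nonincreasing within a run. Adding suitable multiples of $m$ to the runs encodes the positions as one nonincreasing sequence in $\{1,\ldots,(J+1)m\}$. So the number of possible sequences is at most $2^q2^{\ell+(J+1)m}\le2^{7\ell}$. The conditional probability that the track is bad is therefore at most
$$\Big(\frac{eu}\ell\Big)^\ell2^{7\ell}(qrm)^{-\ell}\le\frac12 .$$

Consider a column $x_1>\cdots>x_q$ on a track that is not bad, and an alternating subsequence reaching $x_q$. If the subsequence enters the track by trial $n-u$, its length is at most $D_{n-u}(b)+q$. Otherwise its length is at most $D_n(b)+\ell-1$. Thus
$$D_n(x_q)-D_n(b)\le q-\min(\Delta,J+1).$$

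The values of $D_n$ along $b,x_1,\ldots,x_q$ are nondecreasing integers. At least $\min(\Delta,J+1)=\Omega(q/m)$ consecutive pairs therefore have equal values. The members of such a pair have opposite labels, so one of them is misclassified. Hence a fraction $\Omega(1/m)$ of the column is misclassified. It follows that $E[\mathrm{err}_n]=\Omega(1/m)=\Omega(p\sqrt{d/t})$. □

Our last example shows that Theorem 3 needs a higher power of $d$ than Theorems 1 and 2. A class of large dimension can schedule a restart for a nearly prescribed time.

THEOREM 7. Let $d\ge3$. Each of the following holds for some intersection-closed class $C$ of VC dimension at most $d$, some target in $\mathrm{DIFF}^{\le p}(C)$, and some distribution.

1. If $t\ge p^3d^{3/2}$ and $p\ge A\log^4t$, then $E[\mathrm{err}_t]=\Omega(p^{1/2}d^{3/4}/\sqrt t)$.
2. If $p,\epsilon,\delta$ are as in Theorem 5, then $\Pr[\mathrm{err}_t>\epsilon]>\delta$ for some $t=\Omega(pd^{3/2}/(\epsilon^2\delta))$.

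*Proof.* Take $r=\lfloor d/3\rfloor$, and suppose for now that $k$ and $t$ satisfy $W\le t/(2\sqrt r)$. Let $Q$ be the layered order with layers $\{y\},\{f\},\{b\}$ followed by $\mathcal E$. Form the domain by replacing $y$ with a large finite set $G$ of positive instances. The concepts are the whole domain and all sets $S\cup I$, where $S\subseteq G$, $|S|\le r$, and $I$ is a down-set of $Q-\{y\}$.

This class is intersection closed. A shattered set meets $Q-\{y\}$ in an antichain, of size at most $2r$. It either has at most $r$ points of $G$, or consists of $r+1$ points of $G$ and nothing else. So the VC dimension is at most $3r$. The target is the one from Lemma 3, with $c_1$ the whole domain.

Give $G$ total mass $r/t$, spread uniformly. Give $f$ and $\mathcal E$ mass $1/4$ each, and give the rest to $b$. Let $\theta$ be the trial at which the $(r+1)$-st distinct element of $G$ appears. On $Q-\{y\}$ the algorithm behaves exactly as if $y$ were drawn once, at trial $\theta$. If $f$ is drawn next, then $D(b)$ increases from $1$ to $2$.

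As $|G|\to\infty$, the probability that $\theta=n+1$ tends to $(r/t)\Pr[\mathrm{Bin}(n,r/t)=r]$. For $t-W\le n\le t$, the mean of this binomial is within $\sqrt r/2$ of $r$. Stirling's formula then shows that the product is $\Omega(\sqrt r/t)$. Summing over $t-W\le n\le t-2$ and applying Lemma 6, we obtain for large $G$
$$\Pr[\mathrm{err}_t\ge\alpha/4]=\Omega(W\sqrt r/t).$$

For Part 1, take the largest $k$ with $W\le t/(2\sqrt r)$. The hypotheses give $1\le k\le\log t$. The probability above is then $\Omega(1)$, and $\alpha=\Omega(q^{1/2}r^{3/4}/\sqrt t)$ by (1).

For Part 2, choose $k$ as in Theorem 5 and put $t=\lfloor cW\sqrt r/\delta\rfloor$ for a small absolute constant $c$. Since $\delta\le1/A$, the condition $W\le t/(2\sqrt r)$ holds, and the probability above exceeds $\delta$. □

## 6. Conclusions and open problems

The table compares the two algorithms in the worst case over intersection-closed classes of VC dimension at most $d$. The lower bounds hold under the hypotheses of Theorems 4–7.

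| Criterion | Total Recall | Space Efficient |
|---|---|---|
| Cumulative mistakes, fixed $p$ and $d\ge2$ | $O(\log t)$ | $\Theta(\log^pt)$ |
| Cumulative mistakes, $p\ge A\log^4t$ | $O(pd\log t)$ | $\Theta(p\sqrt{dt})$ |
| PAC sample size | $O\big(\frac{pd\log(1/\epsilon)+\log(1/\delta)}{\epsilon}\big)$ | $\Theta\big(\frac{p^2d}{\epsilon^2\delta}\big)$ |
| Instantaneous mistakes, independent examples | $O(pd/t)$ | $\Omega\big(\frac{pd^{1/2}+p^{1/2}d^{3/4}}{\sqrt t}\big)$ and $O\big(\frac{p^{3/2}d^{3/4}}{\sqrt t}\big)$ |

The Space Efficient algorithm thus learns in one pass from polynomially many examples, without knowing $p$, $\epsilon$ or $\delta$. However, the Total Recall bounds cannot be extended to it under any of the five probabilistic criteria of Helmbold et al. Our lower bounds concern this particular algorithm and do not exclude better ways of using the same storage.

Several questions remain. The exponent of $p$ in the instantaneous bound is not determined. Theorem 3 uses independence, and we have no corresponding upper bound for randomly permuted examples. For depths that grow with $t$ but more slowly than $\log^4t$, Theorems 1 and 4 do not match, although Theorem 4 with $k=4$ already gives $\Omega(t^{1/8})$ mistakes at depth $O(\log t)$. Finally, our examples use anchored boxes, and we have not shown that the same lower bounds hold when the closure is taken among all orthogonal rectangles.

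## Appendix: The error at a prescribed time

We prove that for $t\ge1$ and $\epsilon\in(0,1]$,
$$E(\mathrm{err}_t-\epsilon)_+\le\frac{200\,p^3d^{3/2}}{\epsilon t}.\tag{4}$$
The first part of Theorem 3 follows by adding $\epsilon$ and optimizing; it is trivial if the optimal $\epsilon$ exceeds one. The second follows from (4) with $\epsilon/2$ and Markov's inequality.

We may assume that $P$ has finite support. For general $P$, apply (4) to the empirical distribution of $N$ independent points, average, and let $N\to\infty$. The $t$ draws then use distinct indices with probability tending to one, and the empirical error of the resulting hypothesis converges in probability to its true error.

The idea is to construct a process that is one unit of time ahead of the algorithm at time $t$, but is statistically close to it. The potential of Lemma 2 then cannot fall much in that unit of time.

**Step 1: two processes in continuous time.** Let examples arrive as a Poisson process of rate one, and let $h(s)$ be the hypothesis at time $s$. Let $T_i(x)$ be the time at which $x$ enters shell $i$, with $T_0(x)=0$.

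This process has the following equivalent description. For each $i\le p$ and each $x\in X_i$ of positive mass, take an independent exponential variable $w_{i,x}$ of rate $P(x)$. At time $T_{i-1}(x)+w_{i,x}$, replace $h_i$ by $h_i+\{x\}$. This has no effect if $x$ is already in $h_i$. The descriptions agree because in both, each misclassified $x$ causes an update at rate $P(x)$.

Put $\tau=t/(2p)$, $\eta=2/t$ and $\beta=1/(1+\eta)$. Define a second process $h'$, with entry times $T_i'$, by replacing every delay $w$ with
$$\min\{w,\ \beta w+(1-\beta)\tau\}.$$
Only the part of a delay beyond $\tau$ is shortened. We claim that
$$T_i'(x)\le\beta T_i(x)+(1-\beta)i\tau .$$
Indeed, by induction on $i$, every point added to $h_i$ by time $s$ is added to $h_i'$ by time $\beta s+(1-\beta)i\tau$, and closure is monotone.

Since $i\tau\le t/2$ and $\beta(t+1)+(1-\beta)t/2=t$, each shell of $h'(t)$ contains the corresponding shell of $h(t+1)$. An example arrives during $(t,t+1]$ with probability $1-1/e$. Lemma 2 now gives
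$$(1-1/e)\,E\big(\mathrm{err}(h(t))-\epsilon\big)_+\le E[\Phi(h(t))]-E[\Phi(h'(t))].\tag{5}$$

**Step 2: the two processes are close.** Call $x$ *old* at time $s$ if it is misclassified at some level $i$ and entered shell $i-1$ more than $\tau$ earlier. Given the history of mistakes, the two processes have the same update rates, except that in $h'$ the rate of each old instance is multiplied by $1+\eta$.

Let $J$ count the mistakes on old instances during $[0,t]$, and let $M$ be the integral over $[0,t]$ of the mass of the old instances. The log likelihood ratio of the first process to the second, for the history of mistakes on $[0,t]$, is $\eta M-J\ln(1+\eta)$. In the first process $E[J]=E[M]$. The Kullback–Leibler divergence is therefore at most $\eta^2E[M]/2$.

To bound $E[M]$, fix $i$ and $s>\tau$, and condition on all delays at levels below $i$. This determines the set
$$F=\{x\in X_i:T_{i-1}(x)\le s-\tau\}.$$
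The set $R=\{x\in F:w_{i,x}\le\tau\}$ is contained in $h_i(s)$. It is distributed as the set of points of $F$ seen in $N$ independent draws, where $N$ is Poisson with mean $\tau$.

All old instances at level $i$ lie in $F-(\emptyset+R)$. Given $N$, the expected mass of this set is the probability that draw $N+1$ is a corner of the draws falling in $F$, which is at most $d/(N+1)$. Since $E[1/(N+1)]\le1/\tau$, summing over levels and integrating gives
$$E[M]\le tpd/\tau=2p^2d.$$

By Pinsker's inequality, the total variation distance between $h(t)$ and $h'(t)$ is at most $p\sqrt{2d}/t$. Since $0\le\Phi\le18p^2d/\epsilon$, inequality (5) yields
$$E\big(\mathrm{err}(h(t))-\epsilon\big)_+\le\frac{41\,p^3d^{3/2}}{\epsilon t}.\tag{6}$$

**Step 3: exactly $t$ examples.** The hypothesis is determined by the sequence of mistakes. Fix a possible sequence $x_1,\ldots,x_m$ with $m\le t/2$, and let $e_0,\ldots,e_m$ be the errors of the successive hypotheses. Put $\pi=\prod_jP(x_j)$ and $Z=\sum_jU_je_j$, where $(U_0,\ldots,U_m)$ is uniform on the probability simplex.

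The probability that this is exactly the sequence of mistakes in $t$ trials is
$$\pi\sum_{n_0+\cdots+n_m=t-m}\ \prod_j(1-e_j)^{n_j}=\pi\binom tmE\big[(1-Z)^{t-m}\big].$$
The identity follows by expanding $\big(\sum_jU_j(1-e_j)\big)^{t-m}$ and using $E\big[\prod_jU_j^{n_j}\big]=m!\prod_jn_j!/t!$. In continuous time, integrating over the times of the mistakes gives the corresponding probability $\pi(t^m/m!)E[e^{-tZ}]$.

On $[0,1]$ the function $(1-z)^{t-m}e^{tz}$ is largest at $z=m/t$. So the ratio of the first probability to the second is at most
$$\frac{t!\,e^t/t^t}{(t-m)!\,e^{t-m}/(t-m)^{t-m}}\le\frac{e\sqrt t}{2\sqrt{t-m}}\le2,$$
using the Stirling bounds $2\sqrt n\le n!\,e^n/n^n\le e\sqrt n$.

By Theorem 1, more than $t/2$ mistakes occur in $t$ trials with probability at most $100p^2d/t$. The left side of (4) is therefore at most twice the bound in (6), plus $100p^2d/t$. This proves (4). □
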